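# An Asymptotic Expansion of the Minimax Regret of Empirical Bayes Tests for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li showed that monotone empirical Bayes tests for the sign of a normal mean, under linear loss, have minimax regret of order $(\ln n)^{3/2}/n$. Their class of priors is defined by bounds on the first moment, on the critical point, and on the curvature of the Bayes risk at that point. For the same class, under a condition implied by their assumptions, we prove that the minimax regret among all tests is

$$\frac1{6\pi a^2n}\Big\{\sqrt{\ln n}-\frac1\pi\sqrt{\ln\ln n}+\frac a{2\pi}\ln\ln\ln n+\frac a\pi\Big(\ln\frac{4a}\pi+\gamma-1\Big)+o(1)\Big\}^3 .$$

Here $a$ is determined by the curvature bound and $\gamma$ is Euler's constant. One monotone test, which uses none of the three bounds, attains this expansion. For large $n$ it has smaller regret than the Gupta–Li test at every prior in the class. The lower bound is attained near an explicit prior with two atoms and a small inverse-square tail.

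*AMS subject classification*: Primary 62C12; secondary 62C20, 62F03.

*Keywords and phrases*: Empirical Bayes, minimax regret, higher order asymptotics, least favorable prior, Szegő function.

## 1. Introduction

Suppose that $\theta$ is drawn from an unknown prior $G$ and that, given $\theta$, we observe $X\sim N(\theta,1)$. We must choose between $H_0:\theta\le0$ and $H_1:\theta>0$. A wrong choice costs $|\theta|$ and a correct one costs nothing. Also available are independent past observations $X_1,\dots,X_n$, each with the marginal law of $X$. An empirical Bayes test is a measurable function $\delta(X;X_1,\dots,X_n)\in[0,1]$, the probability of choosing $H_1$. Its regret $r(G,\delta)$ is its expected loss minus that of the Bayes test for $G$. The test is monotone if it chooses $H_1$ exactly when $X$ is at least a threshold computed from the past data.

The formulation goes back to Robbins (1956). Johns and Van Ryzin (1972) obtained rates for continuous exponential families, Van Houwelingen (1976) studied monotone tests, and Karunamuni (1996) took up the minimax question. For the normal mean, Liang (2000) reached the rate $(\ln n)^{3/2}/n$ when the critical point lies in a known interval. Pensky (2003) gave an adaptive monotone test with this rate, together with a lower bound of smaller order. The closest earlier result is that of Gupta and Li (2001), who proved that $(\ln n)^{3/2}/n$ is the minimax order for monotone tests over the class (2.2) below. The recent sharp rates of Polyanskiy and Wu (2021) and Chen and Wu (2026) concern estimation under squared error.

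These results leave open the value of the minimax regret. Sinc-type kernels are efficient to first order for very smooth densities (Ibragimov and Has'minskii (1983), Golubev and Levit (1996)), which suggests the leading constant. Since the expansion parameter is only $\sqrt{\ln n}$, it is natural to ask what follows the leading term and whether the known test attains it. We determine the further terms displayed in the abstract, with a sharper remainder, provided the moment bound exceeds $a$. The Gupta–Li test already misses the second term.

The main tool is the Szegő function of the marginal density. Its use in weighted extremal problems is classical; see Szegő (1939) for polynomials, and Denisov (2006) and Gubkin (2021) for Krein's continuous analogue. Here the weight must be estimated, the perturbations must be normal mixtures, and the Szegő integral diverges at the prior that is hardest to first order. This divergence produces the iterated logarithms.

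Section 2 fixes notation. Section 3 constructs the test, bounds its regret at each prior (Theorem 3.1), and compares it with the Gupta–Li test (Theorem 3.2). Section 4 gives a lower bound near each prior (Theorem 4.1), optimizes over the prior (Lemma 4.1), and obtains the expansion (Theorem 4.2). Section 5 contains the proofs.

## 2. Preliminaries

Every prior is assumed to have $\mu_G=\int|\theta|\,dG<\infty$ and to charge both $(-\infty,0)$ and $(0,\infty)$. Let $\varphi$ be the standard normal density, and put

$$f(x)=\int\varphi(x-\theta)\,dG(\theta),\qquad w(x)=\int\theta\varphi(x-\theta)\,dG(\theta)=xf(x)+f'(x).$$

(This $w$ is the negative of Gupta and Li's.) Each derivative of $f$ is bounded uniformly in $G$, so $|w^{(j)}(x)|\le C_j(1+|x|)$.

The function $w/\varphi$ is strictly increasing and has one zero, the critical point $c=c_G$. A rule $\delta(x)$ has Bayes risk $\int\theta^+dG-\int\delta w\,dx$. Hence the Bayes test has threshold $c$, and the threshold $t$ has regret

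$$\rho_G(t)=\int_c^tw(x)\,dx. \tag{2.1}$$

Write

$$F(y)=f(c+y),\qquad \lambda=\lambda_G=w'(c)=\int\theta^2\varphi(c-\theta)\,dG,\qquad v=v_G=\lambda/f(c).$$

Thus $v$ is the posterior variance at $X=c$. We consider the classes

$$\mathcal G_L=\{G:\lambda_G>L\},\qquad \mathcal G=\{G\in\mathcal G_L:\mu_G<\mu_0,\ |c_G|<b\}. \tag{2.2}$$

The second is the class of Gupta and Li. We take $b>0$ and $0<L<2\varphi(\sqrt2)$; for larger $L$ the classes are empty, by (5.1). Define $a\in(0,\sqrt2)$ by

$$a^2\varphi(a)=L .$$

The letter $C$ denotes positive constants that may change from line to line. Statements involving $n$ hold for $n\ge n_0$. The numbers $C$, $n_0$ and the constants in $O(\cdot)$ depend only on $L$, and for the results of Section 4 also on $\mu_0$ and $b$. In particular, they do not depend on $G$.

**Lemma 2.1.** *If $G\in\mathcal G_L$, then $a^2<v\le C$, $|c|\le C$ and $1/C\le f(c)\le\varphi(a)$. Moreover, for all $y$,*

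$$F(y)\ge f(c)e^{-cy-y^2/2},\qquad |w(c+y)|\ge L|y|e^{-C|y|-y^2/2}.$$

We use the sequences

$$T=\sqrt{\ln n},\qquad \ell=\ln T,\qquad \xi=\sqrt{2\ell}=\sqrt{\ln\ln n},\qquad \epsilon=T^{-1}\ell^{-7}.$$

For a function $d$ that is $C^2$ near $0$ and has $\int|d|/(1+y^2)\,dy<\infty$, let

$$\Lambda d=\frac1{2\pi}\int_0^\infty\frac{d(y)+d(-y)-2d(0)}{y^2}\,dy .$$

The corrections to the leading term are governed by

$$S_n(G)=\Lambda\ln(F+\epsilon). \tag{2.3}$$

By Lemma 2.1, $\ln(F+\epsilon)$ and its second derivative are bounded on $[-1,1]$. Since also $\epsilon\le F+\epsilon\le1$, we have $-C\ell\le S_n(G)\le C$ on $\mathcal G_L$.

Fourier transforms are $\hat g(t)=\int e^{-ity}g(y)\,dy$, and $s_T(y)=\sin(Ty)/(\pi y)$.

## 3. A reweighted monotone test

Let $g$ be a real, smooth, compactly supported function, let $\tau>0$, and let $x$ be real. Put

$$U(z)=\frac1{2\pi}\int_0^\infty e^{itz}\hat g(t)\,dt\quad(\operatorname{Im}z\ge0),\qquad \beta=x+U'(0)-i\tau .$$

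On the real line $\operatorname{Re}U=g/2$, so $e^U$ is the Szegő function of the weight $e^g$. Define

$$K(y)=K_{g,\tau,x}(y)=\frac{\operatorname{Im}\{(1+\beta y)e^{i\tau y-U(y)+U(0)}\}}{\pi y^2}, \tag{3.1}$$

$$k=e^{(g-g(0))/2}K,\qquad V=\int k^2dy .$$

The expression in braces is $1+xy+O(y^2)$ near $0$. Hence $K$ is bounded and square integrable.

**Lemma 3.1.** (i) *$\hat K(t)=x-it$ for almost every $t\in(-\tau,\tau)$.*

(ii) *Suppose that $\tau\ge8$, $1\le M\le\tau^{1/3}$, and $|x|,|U'|,|U''|\le M$ on the real line. Then, with an absolute constant $C$,*

$$|k|\le C\tau^2,\qquad \Big|V-\frac{(\tau+\Lambda g)^3}{3\pi}\Big|\le CM\tau^{5/3}.$$

We choose $g$ from the first $n_1=\lceil n/\ln n\rceil$ observations. Let

$$\tilde f(x)=\frac1{n_1}\sum_{j\le n_1}s_T(x-X_j),\qquad \tilde w(x)=x\tilde f(x)+\tilde f'(x),$$

$$\tilde c=\int_{-\xi}^{\xi}I_{[\tilde w(x)<0]}\,dx-\xi,\qquad \tilde\lambda=\max\{\tilde w'(\tilde c),1/T\}.$$

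Fix an even smooth function $\omega$ with $I_{[-1,1]}\le\omega\le I_{[-2,2]}$. If $\tilde f>-\epsilon$ everywhere, put

$$\tilde g(y)=\omega(y/\ell^2)\ln\{\tilde f(\tilde c+y)+\epsilon\},$$

and otherwise put $\tilde g=0$. Let $\tilde K$ be the kernel (3.1) with $g=\tilde g$, $\tau=T+T^{-1/2}$ and $x=\tilde c$. Let $c_n$ be the point of $[-\xi,\xi]$ nearest to

$$\tilde c-\frac1{(n-n_1)\tilde\lambda}\sum_{j>n_1}\tilde K(X_j-\tilde c). \tag{3.2}$$

The proposed test is $\delta_n=I_{[X\ge c_n]}$. It does not involve $L$, $\mu_0$ or $b$.

**Theorem 3.1.** *For every $G\in\mathcal G_L$,*

$$r(G,\delta_n)\le\frac{\{T+S_n(G)+C/\ell\}^3}{6\pi v_Gn}.$$

In our notation, the test $\delta_n^0$ of Gupta and Li has threshold

$$c_n^0=\int_{-\xi}^{\xi}I_{[W(x)<0]}\,dx-\xi,\qquad W(x)=\frac1n\sum_{j\le n}\{X_js_T(X_j-x)-s_T'(X_j-x)\}.$$

**Theorem 3.2.** *For every $G\in\mathcal G_L$,*

$$r(G,\delta_n^0)=\frac{\{T+\Lambda F/F(0)+O(T^{-1/2})\}^3}{6\pi v_Gn}$$

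*and*

$$r(G,\delta_n^0)-r(G,\delta_n)\ge\frac{\ln n}{Cn}.$$

**Remark 3.1.** Small bias constrains the Fourier transform of a kernel only at frequencies up to about $T$. The sinc kernel sets the remaining frequencies to zero. The kernel (3.1) uses them to move its oscillations to where observations are rare.

**Remark 3.2.** The form of $\tilde c$ and the localization to $[-\xi,\xi]$ come from Gupta and Li (2001). A Newton step with an influence function learned from a small subsample is a standard device; see Bickel (1982).

## 4. Minimax regret

We first show that the bound of Theorem 3.1 is also a lower bound over a small neighborhood of $G$. Let

$$\mathcal U_n(G)=\Big\{G':\int(1+|\theta|)\,d|G'-G|\le T^{-1}\ell^{-2}\Big\}.$$

Infima over $\delta$ are over all empirical Bayes tests, monotone or not.

**Theorem 4.1.** *For every $G\in\mathcal G$,*

$$\inf_\delta\sup_{G'\in\mathcal U_n(G)}r(G',\delta)\ge\frac{\{T+S_n(G)-C/\ell\}^3}{6\pi v_Gn}.$$

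It remains to maximize

$$\Psi_n(G)=(a^2/v_G)^{1/3}\{T+S_n(G)\}.$$

The first factor favors priors close to equal masses at $\pm a$. That prior has marginal density

$$F_a(y)=\tfrac12\{\varphi(y-a)+\varphi(y+a)\}=\varphi(a)e^{-y^2/2}\cosh ay .$$

The second factor favors heavy tails. To describe the compromise, put

$$\nu=\frac{3(2-a^2)}{4\pi T},$$

let $y_n$ be the largest root of $y^2F_a(y)=\nu$, and define

$$B_n=\sqrt{\ln n}-\frac1\pi\Big\{y_n-a\ln\frac{4e^\gamma ay_n}{\pi}+\frac3{y_n}\Big\}. \tag{4.1}$$

For $y\ge0$ we have $\frac12\varphi(y-a)\le F_a(y)\le\varphi(y-a)$. Hence $(y_n-a)^2=2\ell+4\ln y_n+O(1)$, and

$$y_n=\sqrt{\ln\ln n}+a+o(1). \tag{4.2}$$

Let $G_n^*$ be the symmetric prior that has density $\nu/\theta^2$ on $y_n\le|\theta|\le T$ and puts its remaining mass at $\pm a_n$. The continuous part has mass $m_n=2\nu(1/y_n-1/T)$, and $a_n\in(a,\sqrt2)$ is defined by

$$(1-m_n)\,a_n^2\varphi(a_n)=L+\frac1{T\ell}. \tag{4.3}$$

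**Lemma 4.1.** *We have $\Psi_n(G)\le B_n+C/\ell$ for all $G\in\mathcal G_L$. Also, $G_n^*\in\mathcal G_L$ and $\Psi_n(G_n^*)\ge B_n-C/\ell$.*

This leads to the main result.

**Theorem 4.2.** *Let $0<L<2\varphi(\sqrt2)$, $b>0$ and $\mu_0>a$. For any class $\mathcal H$ with $\mathcal G\subset\mathcal H\subset\mathcal G_L$,*

$$\inf_\delta\sup_{G\in\mathcal H}r(G,\delta)=\frac1{6\pi a^2n}\Big\{B_n+O\Big(\frac1{\ln\ln n}\Big)\Big\}^3 .$$

*The same expansion holds for $\sup_{G\in\mathcal H}r(G,\delta_n)$, and for the minimax regret over $\mathcal U_n(G_n^*)$.*

**Remark 4.1.** Substituting (4.2) into (4.1) gives the formula in the abstract. Gupta and Li assume that $\mathcal G$ contains the standard normal prior. This forces $\mu_0>\sqrt{2/\pi}$ and $L<1/(4\sqrt\pi)$, whence $a<0.67<\mu_0$. Theorem 4.2 therefore covers every class that they consider. It also shows that their bounds on $\mu_G$ and $c_G$ can be dropped without changing the expansion.

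**Remark 4.2.** On $\mathcal G$ the ratio $\Lambda F/F(0)$ is bounded, and $\inf v_G=a^2$ when $\mu_0>a$. By Theorem 3.2, the maximal regret of $\delta_n^0$ is then $\{T+O(1)\}^3/(6\pi a^2n)$. It exceeds the minimax regret by the factor

$$1+\Big(\frac3\pi+o(1)\Big)\sqrt{\frac{\ln\ln n}{\ln n}} .$$

These results are asymptotic. We have not tried to make $n_0$ small, and we make no claim about moderate samples.

## 5. Proofs

### 5.1. Proof of Lemma 2.1

Let $\Pi$ be the posterior at $X=c$, which has mean $0$ and variance $v$. By Jensen's inequality,

$$1/f(c)=\sqrt{2\pi}\,E_\Pi e^{(\theta-c)^2/2}\ge\sqrt{2\pi}\,e^{(v+c^2)/2}.$$

Therefore

$$L<vf(c)\le v\varphi(\sqrt v)\,e^{-c^2/2}. \tag{5.1}$$

The function $v\varphi(\sqrt v)$ increases on $(0,2)$ and then decreases to $0$. This gives the bounds on $v$, $c$ and $f(c)$.

Next,

$$F(y)=f(c)e^{-cy-y^2/2}E_\Pi e^{\theta y},\qquad w(c+y)=f(c)e^{-cy-y^2/2}E_\Pi[\theta e^{\theta y}].$$

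The first expectation is at least $1$. The second vanishes at $y=0$. By Jensen's inequality for the probability measure $\theta^2d\Pi/v$, its derivative is at least $v\exp(yE_\Pi\theta^3/v)$. Finally, $E_\Pi|\theta|^3\le\sup_\theta|\theta|^3\varphi(c-\theta)/f(c)\le C$. ∎

### 5.2. Proof of Lemma 3.1

(i) Let $h$ be real with $\hat h\in C_c^\infty(-\tau,\tau)$. Then $e^{i\tau z}h(z)$ is entire and is $O(|z|^{-2})$ in the closed upper half-plane. Hence

$$\Phi(z)=(1+\beta z)e^{i\tau z-U(z)+U(0)}h(z)$$

is bounded and continuous there, and analytic in the interior. Near $0$,

$$\Phi(z)=h(0)+\{h'(0)+xh(0)\}z+O(|z|^2).$$

Cauchy's theorem, with a semicircular indentation of radius $r$ at $0$, gives

$$\int_{|y|>r}\frac{\Phi(y)}{y^2}\,dy=\frac{2h(0)}r+i\pi\{h'(0)+xh(0)\}+O(r).$$

Taking imaginary parts and letting $r\to0$, we get $\int Kh=h'(0)+xh(0)$. This extends by linearity to complex $h$, and Plancherel's theorem yields (i).

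(ii) Let $\psi=\operatorname{Im}U$. Since $\Lambda$ maps $y\mapsto e^{ity}$ to $-|t|/2$,

$$\psi'(0)=\frac1{4\pi}\int|t|\,\hat g(t)\,dt=-\Lambda g .$$

Put $\tau_*=\tau+\Lambda g$, $\beta_0=\operatorname{Re}\beta$ and $\Theta(y)=\tau y-\psi(y)+\psi(0)$. Then $\beta=\beta_0-i\tau_*$ and

$$k(y)=\operatorname{Im}\{(1+\beta y)e^{i\Theta(y)}\}/(\pi y^2).$$

Since $M\le\tau/4$, we have

$$|\beta_0|\le2M,\quad|\beta|\le2\tau,\quad\Theta'\ge3\tau/4,\quad|\Theta''|\le M,\quad|\Theta(y)-\tau_*y|\le My^2/2 .$$

Let $k_0$ be obtained from $k$ by replacing $\Theta(y)$ with $\tau_*y$. Then $k_0=\beta_0s_{\tau_*}-s_{\tau_*}'$, and

$$\int k_0^2=\frac{\tau_*^3}{3\pi}+\frac{\beta_0^2\tau_*}\pi,\qquad |k_0|\le\frac{C\tau^2}{1+\tau|y|},\qquad |k-k_0|\le CM(1+\tau|y|).$$

These bounds give $|k|\le C\tau^2$ for $|y|\le1$. For $|y|>1$ the definition gives $|k|\le C\tau$.

Let $y_0=\tau^{-1/3}$. On $|y|\le y_0$ the same bounds give $|k^2-k_0^2|\le CM\tau^2$. This interval thus contributes $O(M\tau^{5/3})$ to $\int(k^2-k_0^2)$.

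For $|y|>y_0$ write

$$2\pi^2k^2=|1+\beta y|^2y^{-4}-\operatorname{Re}\{A(y)e^{2i\Theta(y)}\},\qquad A(y)=(1+\beta y)^2y^{-4}.$$

The first term is the same for $k$ and $k_0$. In this range $|A|\le C\tau^2y^{-2}$ and $|A'|\le C\tau^2|y|^{-3}$. One integration by parts gives

$$\Big|\int_{|y|>y_0}Ae^{2i\Theta}dy\Big|\le\frac{C\tau}{y_0^2}+\frac{CM}{y_0}\le C\tau^{5/3},$$

and the same holds with the linear phase. Since $\beta_0^2\tau_*\le CM\tau^{4/3}$, part (ii) follows. ∎

### 5.3. Proof of Theorem 3.1

**Step 1: Auxiliary bounds.**

**Lemma 5.1.** *Let $G\in\mathcal G_L$.*

(i) *If $|d''|\le B$ on $[-1,1]$ and $|d|\le\alpha\le1$ on $[-z,z]$, where $z\ge1$, then*

$$\Big|\Lambda d-\frac1{2\pi}\int_{|y|>z}\frac{d(y)}{y^2}\,dy\Big|\le(B+1)\sqrt\alpha .$$

(ii) *For each fixed $j$, $|f^{(j)}|\le C_j\ell^{j/2}(f+\epsilon)$.*

(iii) *With probability $1-O(n^{-2})$, $\sup_x|\tilde f^{(j)}(x)-f^{(j)}(x)|\le n^{-1/3}$ for $0\le j\le3$. The same holds if $\tilde f$ is computed from all $n$ observations.*

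(iv) *$|w(x)|\ge|x-c|/T^2$ for $|x|\le\xi$.*

*Proof.* For (i), bound the numerator in $\Lambda d$ by $By^2$ on $(0,\sqrt\alpha)$ and by $4\alpha$ on $(\sqrt\alpha,z)$. The term $-2d(0)$ contributes at most $2\alpha$ to the integral over $(z,\infty)$.

Bounds of type (ii) appear in Jiang and Zhang (2009). Here it suffices to note that $|\varphi^{(j)}(z)|$ is at most $C_j\ell^{j/2}\varphi(z)$ for $|z|\le3\sqrt\ell$, and at most $C_je^{-z^2/4}\le C_j\epsilon$ otherwise.

For (iii), Fourier inversion bounds the supremum by

$$\int_{-T}^T|t|^j\Big|\frac1{n_1}\sum_{l\le n_1}e^{-itX_l}-\hat f(t)\Big|\,dt+\int_{|t|>T}|t|^je^{-t^2/2}dt .$$

By Minkowski's inequality and the moment bound for sums of bounded independent variables, this has $L^{18}$ norm at most $CT^5n^{-1/2}$. Now apply Markov's inequality.

Part (iv) follows from Lemma 2.1, since $|x-c|\le\sqrt{2\ell}+C$. ∎

**Step 2: The estimated kernel.** Work on the event in Lemma 5.1(iii). On $[-\xi,\xi]$, both $|\tilde w-w|$ and $|\tilde w'-w'|$ are at most $Tn^{-1/3}$. By (iv), $\tilde w(x)$ has the sign of $x-c$ whenever $|x-c|>T^3n^{-1/3}$. Consequently

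$$|\tilde c-c|+|\tilde\lambda-\lambda|+\sup_y|\tilde f(\tilde c+y)-F(y)|\le CT^3n^{-1/3}. \tag{5.2}$$

Since $f+\epsilon/2\le\tilde f+\epsilon\le1$, we also have

$$f(\tilde c+y)+\epsilon/2\le e^{\tilde g(y)}\le1,\qquad e^{\tilde g(0)}\le f(c)+2\epsilon . \tag{5.3}$$

By (ii), $|\tilde g^{(j)}|\le C\ell^{3/2}$ for $j\le3$. The support of $\tilde g$ has length at most $4\ell^2$. For any $g$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\sup|U^{(j)}|\le C(\|g^{(j)}\|_2+\|g^{(j+1)}\|_2). \tag{5.4}$$

Hence Lemma 3.1(ii) applies with $M=\ell^3$.

Apply Lemma 5.1(i) to $d=\tilde g-\ln(F+\epsilon)$ with $z=\ell^2$, $\alpha=n^{-1/4}$ and $B=C\ell^{3/2}$. Since $|d|\le C\ell$ everywhere, $\Lambda\tilde g=S_n(G)+O(1/\ell)$. Lemma 3.1(ii) and (5.3) now give

$$V=\frac{\{T+S_n(G)+O(1/\ell)\}^3}{3\pi},\qquad \sup|\tilde K|\le T^3,\qquad\|\tilde K\|_2\le T^3. \tag{5.5}$$

**Step 3: The regret.** Condition on a first subsample in the above event. We have $|\hat f(t)|\le e^{-t^2/2}$, so Lemma 3.1(i) and Plancherel's theorem give

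$$\Big|\int\tilde K(y)f(\tilde c+y)\,dy-w(\tilde c)\Big|\le CT^3e^{-\tau^2/2}\le CT^3e^{-\sqrt T}n^{-1/2}.$$

By (5.2), $\tilde c-c-w(\tilde c)/\tilde\lambda=O(T^6n^{-2/3})$. Thus (3.2) estimates $c$ with conditional bias at most $n^{-1/2}$. By (5.3),

$$\int\tilde K(y)^2f(\tilde c+y)\,dy\le\int\tilde K^2e^{\tilde g}\le\{f(c)+2\epsilon\}V .$$

Projection onto $[-\xi,\xi]$ does not increase the distance to $c$. Therefore, conditionally,

$$E(c_n-c)^2\le\frac1n+\frac{\{f(c)+2\epsilon\}V}{\tilde\lambda^2(n-n_1)},\qquad E|c_n-c|^3\le CT^9n^{-3/2}.$$

For $|t|\le\xi$, formula (2.1) gives $\rho_G(t)\le\frac\lambda2(t-c)^2+C\xi|t-c|^3$. It also gives $\rho_G(t)\le C\xi^2$, which we use on the exceptional event of probability $O(n^{-2})$. Altogether,

$$r(G,\delta_n)\le\frac{\{T+S_n(G)+C/\ell\}^3}{6\pi vn}\Big(1+\frac C{T\ell}\Big)+\frac Cn .$$

Enlarging $C$ inside the braces absorbs the other two errors. ∎

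### 5.4. Proof of Theorem 3.2

**Step 1: Linearization.** Let $\bar f$ be the sinc estimator based on all $n$ observations. Then

$$W(x)=x\bar f(x)+\bar f'(x)+\frac1{\pi n}\sum_j\sin T(X_j-x).$$

Since $|\hat f(T)|\le n^{-1/2}$, Hoeffding's inequality gives $|n^{-1}\sum_j e^{iTX_j}|\le n^{-1/3}$ with probability $1-O(n^{-2})$. Together with Lemma 5.1(iii), this shows that with probability $1-O(n^{-2})$ both $|W-w|$ and $|W'-w'|$ are at most $Tn^{-1/3}$ on $[-\xi,\xi]$.

On this event, $W(x)$ has the sign of $x-c$ for $|x-c|\ge n^{-1/4}$, $|x|\le\xi$. For $|x-c|\le n^{-1/4}$ we have $W'(x)=\lambda+O(n^{-1/4})$. So $c_n^0$ is the only zero of $W$ in $[-\xi,\xi]$, and

$$\rho_G(c_n^0)=\frac{W(c)^2}{2\lambda}\{1+O(n^{-1/4})\}.$$

Off the event, $\rho_G(c_n^0)$ and $W(c)^2$ are $O(T^4)$. Fourier inversion gives $EW(c)=O(n^{-1/2})$. Hence

$$r(G,\delta_n^0)=\frac1{2\lambda n}\Big\{\int K_0^2F\,dy+O(1)\Big\},\qquad K_0(y)=-s_T'(y)+cs_T(y)+\frac{\sin Ty}\pi .$$

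**Step 2: The variance.** We have $\int s_T^2F=O(T)$ and $\int s_Ts_T'F=-\frac12\int s_T^2F'=O(T)$. The terms involving the last summand of $K_0$ are $O(T^{3/2})$, by the Cauchy–Schwarz inequality.

For the main term put $J(y)=\{F(y)+F(-y)-2F(0)\}/y^2$. Then $|J|+|J'|\le C/(1+y^2)$. For $y>0$,

$$\pi^2y^2s_T'(y)^2=\tfrac12T^2(1+\cos2Ty)+O\{T^2/(1+Ty)\}.$$

Integrating the cosine term by parts, we obtain

$$\int(s_T')^2F=\frac{F(0)T^3}{3\pi}+\int_0^\infty y^2(s_T')^2J\,dy=\frac{F(0)T^3}{3\pi}+\frac{T^2\Lambda F}\pi+O(T\ell).$$

This proves the first assertion.

**Step 3: The comparison.** Let $p=(F+\epsilon)/(F(0)+\epsilon)$. Then

$$\frac{\Lambda F}{F(0)}-S_n(G)=\frac1{2\pi}\int\frac{p-1-\ln p}{y^2}\,dy+O(\epsilon),$$

and the integrand is nonnegative. Put $z=3/F(0)\le C$. The set $\{F>F(0)/3\}$ has measure at most $z$, so $p\le1/2$ on a subset of $[-z,z]$ of measure at least $z$. The integral is therefore at least $(\ln2-\frac12)/z$. The second assertion now follows from Theorem 3.1. ∎

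### 5.5. Proof of Theorem 4.1

Use (3.1) with

$$g(y)=\omega(y/\ell^2)\ln\{F(y)+\epsilon\},\qquad \tau=T-8/\ell,\qquad x=c .$$

The argument for (5.5) applies to this kernel too. By Lemma 5.1(ii) and (5.4), each fixed derivative of $U$ is bounded by a power of $\ell$.

**Step 1: A band-limited perturbation.** On the real line let $D=\exp\{\overline U-\overline{U(0)}\}$ and

$$h_0(y)=e^{g(y)-g(0)}K(y)=\frac{\operatorname{Im}\{(1+\beta y)e^{i\tau y}D(y)\}}{\pi y^2}.$$

Then

$$\int Kh_0=V,\qquad\int h_0^2e^{-g}=e^{-g(0)}V\le V/f(c).$$

We have $|D|=e^{(g-g(0))/2}\le C$. So $|h_0|\le CT^2$, and each fixed derivative of $D$ is bounded by a power of $\ell$.

Expanding the exponential shows that $D(y)=\int e^{ity}d\Gamma(t)$ for a finite complex measure $\Gamma$ on $(-\infty,0]$. Put

$$P(y)=\int\omega(t/\tau)e^{ity}d\Gamma(t).$$

Only frequencies in $[-2\tau,0]$ remain, so $e^{i\tau z}P(z)$ is entire of exponential type at most $\tau$. Also, $P$ is the convolution of $D$ with $\tau\zeta(\tau\,\cdot)$, where $\hat\zeta=\omega$. The Schwartz function $\zeta$ has integral $1$, and its moments of positive order vanish. Taylor's formula therefore gives

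$$\sup|P^{(j)}-D^{(j)}|\le C\tau^{-11}\sup|D^{(j+11)}|\le T^{-10},\qquad j=0,1,2 .$$

Choose $\alpha_0,\alpha_1$ so that $Q=(\alpha_0+\alpha_1y)P-(1+\beta y)D$ satisfies $Q(0)=Q'(0)=0$. Then $\alpha_0=1+O(T^{-10})$ and $\alpha_1=\beta+O(T^{-9})$. It follows that $|Q|+|Q''|\le CT^{-8}(1+|y|)$. Hence

$$h_1(y)=\frac{\operatorname{Im}\{(\alpha_0+\alpha_1y)e^{i\tau y}P(y)\}}{\pi y^2}$$

satisfies $|h_1-h_0|\le CT^{-8}/(1+|y|)$.

In particular $h_1$ is bounded and square integrable, and it extends to an entire function of type at most $\tau$. By the Paley–Wiener theorem, $\hat h_1$ vanishes outside $[-\tau,\tau]$. Using Lemma 3.1(i), $\|K\|_2\le T^3$ and $e^{-g}\le1/\epsilon$, we get

$$h_1'(0)+ch_1(0)=\int Kh_1=V+O(1),\qquad \int h_1^2e^{-g}\le\frac V{f(c)}+1. \tag{5.6}$$

To obtain faster decay, put

$$h=h_1\chi,\qquad\chi(y)=\Big\{\frac{\sin(3y/\ell^2)}{3y/\ell^2}\Big\}^{\lceil2\ell\rceil}.$$

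We have $\chi(0)=1$, $\chi'(0)=0$ and $|\chi|\le1$. For $|y|\ge\ell^2$ we have $|\chi(y)|\le\epsilon(\ell^2/|y|)^6$. The type of $\chi$ is at most $7/\ell$. Thus $\hat h$ is supported in $|t|\le T-1/\ell$, and

$$h'(0)+ch(0)=V+O(1),\qquad\int(1+y^4)|h|\,dy\le T^3 .$$

It follows that $\hat h$ and its first four derivatives are continuous and bounded by $T^3$, and that $|h^{(j)}|\le CT^{4+j}$.

Define the real function $\eta$ by $\hat\eta(t)=e^{t^2/2}\hat h(t)$, so that $\eta*\varphi=h$. Four integrations by parts give

$$|\eta(y)|\le\frac{CT^8\sqrt n\,e^{-T/\ell}}{1+y^4}. \tag{5.7}$$

**Step 2: A family of priors.** Let $q(y)=34\epsilon/\{1+(y/\ell^2)^4\}$. Then

$$(q*\varphi)(y)\ge\tfrac12q(|y|+1)\ge\epsilon\min\{1,(\ell^2/y)^4\}.$$

Let $H$ be the measure $q(\theta-c)\,d\theta$ plus an atom at $1$ or $-1$, chosen so that $\int\theta\varphi(c-\theta)\,dH=0$. The atom has mass $O(\epsilon)$. The total mass $p_0$ of $H$ is $O(\epsilon\ell^2)$, and $\int|\theta|\,dH=O(\epsilon\ell^4)$.

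Put $G_0=(1-p_0)G+H$. This prior has critical point $c$ and curvature $\lambda_0=\lambda+O(\epsilon\ell^2)$. Considering $|y|\le\ell^2$ and $|y|>\ell^2$ separately, we see that its marginal density satisfies

$$f_0(c+y)\ge(1-p_0)\chi(y)^2e^{g(y)}. \tag{5.8}$$

Let $\bar h=\int h=\int\eta$, and define

$$dG_u(\theta)=(1-u\bar h)\,dG_0(\theta)+u\,\eta(\theta-c)\,d\theta,\qquad|u|\le n^{-1/2}.$$

By (5.7), $|u\eta|\le T^{-3}q$, so $|dG_u/dG_0-1|\le T^{-2}$. Thus $G_u$ is a prior. It belongs to $\mathcal U_n(G)$, because

$$\int(1+|\theta|)\,d|G_u-G|\le C(\epsilon\ell^4+T^{-2})\le T^{-1}\ell^{-2}.$$

Its marginal density is $f_u=f_0+u\{h(\cdot-c)-\bar hf_0\}\ge(1-T^{-2})f_0$. By (5.6) and (5.8), the Fisher information for $u$ in one observation satisfies

$$I(u)\le\frac1{1-T^{-2}}\int\frac{h(y)^2}{f_0(c+y)}\,dy\le\frac V{f(c)}\Big(1+\frac C{T\ell}\Big). \tag{5.9}$$

The function $w$ for $G_u$ is

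$$w_u(x)=(1-u\bar h)w_0(x)+u\{xh(x-c)+h'(x-c)\}.$$

Hence $w_u(c)=uV_1$, where $V_1=h'(0)+ch(0)=V+O(1)$. On $\mathcal I=[c-n^{-1/4},c+n^{-1/4}]$ we have $w_u'=\lambda_0+O(n^{-1/4})$. So the critical point $c(u)$ of $G_u$ lies in $\mathcal I$, and

$$c(u)=c-uV_1/\lambda_0+O(T^3n^{-3/4}). \tag{5.10}$$

**Step 3: Reduction to estimation.** We use the monotonization of Karlin and Rubin (1956) and Van Houwelingen (1976). Given a test $\delta$ and the past data, choose $t\in[-\infty,\infty]$ with $\int_t^\infty\varphi=\int\delta\varphi$. For every prior $w/\varphi$ is increasing, so for finite $t$

$$\int(I_{[x\ge t]}-\delta)\,w\,dx=\int(I_{[x\ge t]}-\delta)\Big\{\frac{w(x)}{\varphi(x)}-\frac{w(t)}{\varphi(t)}\Big\}\varphi(x)\,dx\ge0 .$$

For infinite $t$ the two rules agree almost everywhere. Thus the threshold $t$ is at least as good as $\delta$.

Let $\bar t$ be the point of $\mathcal I$ nearest to $t$. Since $\rho_{G_u}$ increases away from $c(u)$,

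$$r(G_u,\delta)\ge\tfrac12(\lambda_0-Cn^{-1/4})\,E_u\{\bar t-c(u)\}^2 . \tag{5.11}$$

We apply the van Trees inequality (Gill and Levit (1995)) with the density $u_0^{-1}\cos^2(\pi u/2u_0)$ on $[-u_0,u_0]$. It states that every estimator $\hat u$ satisfies

$$\sup_{|u|\le u_0}E_u(\hat u-u)^2\ge\Big\{n\sup_uI(u)+\pi^2/u_0^2\Big\}^{-1}.$$

Its regularity conditions hold because $f_u$ is linear in $u$ with bounded score. Take $u_0=n^{-1/2}$ and $\hat u=-\lambda_0(\bar t-c)/V_1$. Since $V\asymp T^3$, relations (5.9) and (5.10) and the triangle inequality in $L^2$ give

$$\sup_uE_u\{\bar t-c(u)\}^2\ge\frac{f(c)V}{\lambda^2n}\Big(1-\frac C{T\ell}\Big).$$

By (5.11), $\sup_ur(G_u,\delta)\ge\{1-C/(T\ell)\}V/(2vn)$. The formula for $V$ in (5.5) completes the proof. ∎

### 5.6. Proof of Lemma 4.1

**Step 1: A reference function.** Let $F^*(y)=F_a(y)$ for $|y|\le y_n$ and $F^*(y)=\nu/y^2$ otherwise. This function is even and continuous. Integration by parts gives

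$$\pi\Lambda\ln F^*=\int_0^\infty\frac{(\ln F^*)'(y)}y\,dy=-y_n+a\int_0^{ay_n}\frac{\tanh x}x\,dx-\frac2{y_n}.$$

The classical integral $\int_0^\infty\ln x\,\operatorname{sech}^2x\,dx=\ln(\pi/4)-\gamma$ and another integration by parts show that

$$\int_0^z\frac{\tanh x}x\,dx=\ln\frac{4e^\gamma z}\pi+O(e^{-z})\qquad(z\to\infty).$$

Therefore

$$B_n=T+\Lambda\ln F^*-\frac1{\pi y_n}+O(1/\ell). \tag{5.12}$$

**Step 2: Nearly extremal priors.** For $G\in\mathcal G_L$ put

$$m=\frac{(2-a^2)(v-a^2)}{2a^2}>0,\qquad \kappa=\frac1{2\pi\nu}=\frac{2T}{3(2-a^2)}.$$

If $m>\ell/T$, then $S_n(G)\le C$ implies $\Psi_n(G)\le T-\ell/C$. This is less than $B_n=T-O(\sqrt\ell)$. So assume $m\le\ell/T$. Expanding the cube root gives

$$\Psi_n(G)=T+S_n(G)-\kappa m+O(\ell^2/T). \tag{5.13}$$

Let $Z=\theta-c$ and $Y=(Z^2-a^2)/2$. Under the posterior $\Pi$ at $c$,

$$E_\Pi e^Y=\frac{\varphi(a)}{f(c)}<\frac v{a^2},\qquad E_\Pi Y=\frac{v-a^2+c^2}2 .$$

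Thus $0\le E_\Pi(e^Y-1-Y)<m-c^2/2$. Since $dG=\{f(c)/\varphi(a)\}e^Yd\Pi\le e^Yd\Pi$, we obtain

$$c^2\le2m,\qquad\int\{1-(1+Y)e^{-Y}\}\,dG\le m. \tag{5.14}$$

The integrand is at least $\min(1,Y^2)/C$, and $|Y|\ge\frac a2\big||Z|-a\big|$. Let $A_\pm=\{|Z\mp a|\le\ell^{-3}\}$. Then $G$ has mass at most $C\ell^7/T$ outside $A_+\cup A_-$. The equation $\int(Z+c)\varphi(Z)\,dG=w(c)=0$ now forces $G(A_\pm)=\frac12+O(\ell^{-3})$. Hence, for $|y|\le\ell^2$,

$$F(y)+\epsilon=F_a(y)\Big\{1+O\Big(\frac{1+|y|}{\ell^3}\Big)\Big\}+p(y), \tag{5.15}$$

where

$$0\le p(y)=\epsilon+\int_{(A_+\cup A_-)^c}\varphi(y-Z)\,dG\le C\ell^7/T .$$

Let $\mathcal J=\{y:\sqrt\ell<|y|<\ell^2\}$. By (5.14),

$$G(|Z|>\sqrt\ell/2)\le m\{1+O(\ell T^{-1/8})\}.$$

If $|Z|\le\sqrt\ell/2$, then $\int_{\mathcal J}\varphi(y-Z)\,dy\le2T^{-1/8}$. Consequently

$$\int_{\mathcal J}p\,dy\le m+\frac1{T\ell}. \tag{5.16}$$

Put $d=\ln\{(F+\epsilon)/F^*\}$. On $|y|\le\sqrt\ell$ we have $F^*=F_a\ge\varphi(a)T^{-1/2}$, so $d=O(\ell^{-2})$ there by (5.15). On $[-1,1]$ we have $|d''|\le C$. For $|y|\ge\ell^2$ we have $|d|\le C\ell+2\ln|y|$. Lemma 5.1(i) therefore gives

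$$S_n(G)=\Lambda\ln F^*+\frac1{2\pi}\int_{\mathcal J}\frac{d(y)}{y^2}\,dy+O(1/\ell).$$

Combining this with (5.12) and (5.13),

$$\Psi_n(G)=B_n+\frac1{\pi y_n}-\kappa m+\frac1{2\pi}\int_{\mathcal J}\frac{d(y)}{y^2}\,dy+O(1/\ell). \tag{5.17}$$

**Step 3: The upper bound.** By (5.15), $d\le\ln\{(F_a+p)/F^*\}+C/\ell$ on $\mathcal J$. The function $y^2F_a(y)$ decreases for $y\ge\sqrt\ell$, so $F_a\ge\nu/y^2$ for $\sqrt\ell<|y|\le y_n$. The inequality $\ln x\le x-1$ then gives

$$\ln\frac{F_a+p}{F^*}\le\begin{cases}py^2/\nu,&\sqrt\ell<|y|\le y_n,\\[2pt] (F_a+p)y^2/\nu-1,&y_n<|y|<\ell^2.\end{cases}$$

It follows that

$$\frac1{2\pi}\int_{\mathcal J}\frac{d(y)}{y^2}\,dy\le\kappa\int_{\mathcal J}p\,dy+\kappa\int_{|y|>y_n}F_a\,dy-\frac1{\pi y_n}+\frac C\ell .$$

The first term on the right is at most $\kappa m+C/\ell$, by (5.16). The second is at most $C\kappa F_a(y_n)\le C/y_n^2\le C/\ell$. Now (5.17) gives $\Psi_n(G)\le B_n+C/\ell$.

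**Step 4: The prior $G_n^*$.** By symmetry $c=0$. By (4.3), $\lambda\ge L+1/(T\ell)$, so $G_n^*\in\mathcal G_L$. Since $y_n^2\varphi(y_n)\le2\nu$, the continuous part contributes $O(T^{-2})$ to each of $f(0)$ and $\lambda$. Hence $v=a_n^2+O(T^{-2})$.

The derivative of $\ln\{v\varphi(\sqrt v)\}$ at $v=a^2$ is $(2-a^2)/(2a^2)$. Taking logarithms in (4.3) therefore gives $m=m_n+O(1/(T\ell))$. So (5.17) applies, and

$$\kappa m=\frac1{\pi y_n}+O(1/\ell).$$

It remains to show that $\int_{\mathcal J}d(y)y^{-2}dy\ge-C/\ell$. For $|y|\le y_n$ the two atoms alone give $F\ge(1-1/\ell)F_a$, so $d\ge-C/\ell$ there.

For $y_n<y<\ell^2$ let $e(y)=\int_{y_n}^T\varphi(y-\theta)\,d\theta$, which is at least $1/3$. The density $\varphi(y-\theta)/e(y)$ on $[y_n,T]$ has mean at most $y+3$. Jensen's inequality gives $F(y)\ge\nu e(y)/(y+3)^2$, and hence

$$d(y)\ge-3\{1-e(y)\}-6/y .$$

Since $\int_{y_n}^{\ell^2}\{1-e(y)\}\,dy\le C$, this range contributes at least $-C/y_n^2\ge-C/\ell$. Negative $y$ are symmetric. ∎

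### 5.7. Proof of Theorem 4.2

Since $v_G>a^2$, Theorem 3.1 and Lemma 4.1 give

$$\sup_{G\in\mathcal G_L}r(G,\delta_n)\le\frac{(B_n+C/\ell)^3}{6\pi a^2n}.$$

We next check that $\mathcal U_n(G_n^*)\subset\mathcal G$. Let $G'\in\mathcal U_n(G_n^*)$. On $[-1,1]$, the functions $w$ and $w'$ for $G'$ differ from those for $G_n^*$ by $O(T^{-1}\ell^{-2})$. Lemma 2.1, applied to $G_n^*$, then shows that $|c_{G'}|\le CT^{-1}\ell^{-2}<b$. It follows that

$$\lambda_{G'}\ge L+\frac1{T\ell}-\frac C{T\ell^2}>L .$$

Also $\mu_{G'}\le a_n+2\nu\ln T+T^{-1}\ell^{-2}=a+o(1)<\mu_0$. Thus $G'\in\mathcal G$.

Theorem 4.1 is uniform over $\mathcal G$, so it applies to $G_n^*$. With Lemma 4.1 it gives

$$\inf_\delta\sup_{G\in\mathcal U_n(G_n^*)}r(G,\delta)\ge\frac{(B_n-C/\ell)^3}{6\pi a^2n}.$$

All three quantities in the theorem lie between these two bounds, and $\ell=\frac12\ln\ln n$. ∎
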